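# Reproducible PCA is accurate when the scores are independent with bounded kurtosis

Claude

*Autonomous unpublished manuscript*

**Abstract:** We compare two quantities attached to principal component analysis in a separable real Hilbert space. The *error* is the distance from the empirical projector of rank $r$ to the true one. The *fluctuation* is the distance between the projectors computed from two independent samples of the same size. Suppose that the principal component scores are independent with bounded kurtosis, and that a sample spans at least $r$ dimensions. We prove that error and fluctuation have equivalent tails, with constants depending on the kurtosis alone. This holds in Hilbert-Schmidt norm, and also in operator norm when the scores are symmetric. No spectral gap, bound on the effective rank or large sample is required. The statement becomes false if fourth moments are replaced by lower ones, or if the scores are merely uncorrelated.

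For symmetric exchangeable scores, which include elliptical laws, no moment is needed, and the mean square Hilbert-Schmidt fluctuation lies between one and two times the mean square error. In both models we obtain non-asymptotic confidence balls, valid for every spectrum, whose radius is comparable to the actual error of PCA on a block of the data. The independent case requires a known bound on the kurtosis.

The appendix contains the key estimate: with probability bounded below, no spectral threshold separates two independent coordinates of equal variance and bounded kurtosis.

**MSC 2020 subject classifications:** 62H25, 62G15, 62G35, 60B20.
**Keywords and phrases:** Principal Component Analysis, reproducibility, spectral projectors, heavy tails, confidence sets, anti-concentration.

## Contents

1. Introduction
2. Order properties of the leading projectors of a nonnegative operator
3. Statistical comparison of error and fluctuation in a separable Hilbert space

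Appendix A: Pairs of rows with the same variance

## 1. Introduction

Principal Component Analysis (PCA) represents a random vector $X$, with values in a separable real Hilbert space $\mathcal H$, through the first eigenvectors of its Gram operator $G=\mathbb E\big(\langle\ ,X\rangle X\big)$ or of its covariance operator. Let $\Pi$ be the projector on the first $r$ eigenvectors. Let $\widehat\Pi$ and $\widehat\Pi'$ be its empirical versions, computed from two independent samples of size $n$. The *error* $\|\widehat\Pi-\Pi\|$ cannot be observed, whereas the *fluctuation* $\|\widehat\Pi-\widehat\Pi'\|$ can.

The theory usually goes from the first quantity to the second. Giulini [10] seeks a representation that varies little with the sample under a kurtosis assumption, and obtains one by bounding the distance to a population quantity. For a projector, such bounds involve spectral gaps (e.g. Davis, Kahan [5], Reiss, Wahl [19]). This leads her to replace the projector by a Lipschitz function of the operator.

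Practice goes the other way. Components are computed on two halves of the data, and are trusted when the results agree (e.g. Everett [7]). The point of doing so is that the spectrum is unknown. But a stable procedure need not be correct, as Ben-David, von Luxburg and Pál [2] have stressed for clustering. PCA is nonlinear, and its eigenvalues are strongly biased in high dimension, so two samples might well agree on a wrong subspace. This paper asks when that can be excluded.

The closest results that we know concern separated eigenvalues. Koltchinskii and Lounici [13], [14] estimate the error of one eigenvector from independent samples, for Gaussian data with a spectral gap and an effective rank small compared with $n$. Chandak and Yun [4] compute the limiting distance between independent empirical subspaces in spiked models. Fan, Wang, Wang and Zhu [8] observe that sign symmetry of the scores gives $\mathbb E(\widehat\Pi)$ the same eigenvectors as $G$, and identify its leading eigenspace when it is already close to $\Pi$. We reuse their symmetry argument.

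Our main result, Proposition 3.1, places no condition on the spectrum. Assume that the coordinates of $X$ in an eigenbasis of $G$ are independent and centered, with kurtosis at most $\kappa$. Their laws may all be different. Then every projector $R$ of rank $r$ satisfies

$$\mathbb P\Big(\|R-\Pi\|_{\mathtt{HS}}\le C\,\|R-\widehat\Pi\|_{\mathtt{HS}}\Big)\ge\alpha, \tag{1.1}$$

where $C$ and $\alpha>0$ depend only on $\kappa$. Thus PCA cannot concentrate around a wrong subspace, at any scale. When the samples span at least $r$ dimensions, we may take $R=\widehat\Pi'$ and conclude that error and fluctuation have equivalent tails. For symmetric scores the same holds in operator norm. For symmetric exchangeable scores it holds without any moment, and we find the optimal constants in mean square.

Neither assumption behind (1.1) can simply be dropped. Bounded moments of any order below four do not suffice, even in the plane. The kurtosis assumption of [10] does not suffice without independence, even when the effective rank is small compared with $n$.

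Inequality (1.1) leads to confidence balls for $\Pi$ that are valid for every spectrum in these models. Bootstrap methods (e.g. Naumov, Spokoiny, Ulyanov [17], Silin, Fan [20], Jirak, Wahl [12]) have asymptotically exact coverage, but their guarantees require the gaps to be large relative to the sampling noise. The general method of Takatsu and Kuchibhotla [21] does not need a gap for coverage, but its size is analysed under a curvature condition. Our radius is bounded directly by a quantile of the actual error on one block of data, whatever that error may be. The constants are large in the independent case, and we have not tried to optimise them.

Section 2 contains three deterministic statements on projectors. Section 3 proves (1.1), its consequences and the counterexamples. The main difficulty, which is to compare two coordinates with different laws in the presence of an arbitrary remaining spectrum, is treated in the appendix.

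## 2. Order properties of the leading projectors of a nonnegative operator

Fix an orthonormal basis $(p_i)$ of $\mathcal H$, whose dimension may be finite, and write $A_{ij}=\langle p_i,Ap_j\rangle$. All projectors are orthogonal. For a finite set $J$ of indices, $\Pi_J$ is the projector on $\mathbf{span}\{p_i,\ i\in J\}$. For $2\le q\le\infty$, the Schatten norm is denoted by $\|\ \|_q$. Thus $\|\ \|_2=\|\ \|_{\mathtt{HS}}$, and $\|\ \|_\infty$ is the operator norm.

Given vectors $y_i\in\mathbb R^N$ such that $\sum_i\|y_i\|^2<\infty$, define $Y:\mathbb R^N\to\mathcal H$ and $S:\mathcal H\to\mathcal H$ by

$$Yx=\sum_i\langle y_i,x\rangle p_i,\qquad S=YY^*. \tag{2.1}$$

We call the $y_i$ the *rows*. The operator $S$ is nonnegative and has finite rank.

A projector $Q$ is *leading* for $S$ if it commutes with $S$ and if, for some $\sigma>0$,

$$S\ge\sigma\ \text{ on }\mathbf{Im}(Q),\qquad S\le\sigma\ \text{ on }\mathbf{ker}(Q). \tag{2.2}$$

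Equivalently, $Q$ projects on the first $k$ eigenvectors of $S$, for some $k\le\mathbf{rank}(S)$ and some way of breaking ties. A leading projector vanishes on $\mathbf{ker}(S)$.

**Proposition 2.1** (Sign rule)**.** *Let $Q$ be leading for $S$. Let $v$ and $w$ be orthogonal vectors such that $Sw=\mu w+cv$ for some real numbers $\mu$ and $c$. Then*

$$c\,\langle Qv,w\rangle\ge0.$$

*Proof.* We have $c\langle Qv,w\rangle=\langle Q(S-\mu)w,w\rangle$. If $\mu\le\sigma$, the operator $Q(S-\mu)$ is nonnegative. If $\mu>\sigma$, we use $\langle(S-\mu)w,w\rangle=0$ to write the same quantity as $\langle(I-Q)(\mu-S)w,w\rangle$, and the operator $(I-Q)(\mu-S)$ is nonnegative. □

**Proposition 2.2** (Rescaling the rows)**.** *Let $h$ be a bounded self-adjoint operator and let $S'=e^{h/2}Se^{h/2}$. If $Q$ and $Q'$ are leading for $S$ and $S'$ respectively, and have the same rank, then*

$$\mathbf{Tr}(hQ)\le\mathbf{Tr}(hQ').$$

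*Proof.* We may assume that the common rank $k$ is positive. Let $d_k(S)>0$ be the product of the $k$ largest eigenvalues of $S$. Choose an isometry $U:\mathbb R^k\to\mathcal H$ with image $\mathbf{Im}(Q)$ such that $SU=U\Lambda$, where $\Lambda$ is the diagonal matrix of these eigenvalues. Then $V=Y^*U\Lambda^{-1/2}$ is an isometry and $YV=U\Lambda^{1/2}$.

The nonzero eigenvalues of $S'$ are those of $Y^*e^hY$. By Cauchy's interlacing theorem,

$$d_k(S')\ge\det\big(V^*Y^*e^hYV\big)=d_k(S)\det\big(U^*e^hU\big).$$

Let $(u_l)$ be an orthonormal basis of $\mathbf{Im}(Q)$ that diagonalises the compression of $e^h$. Jensen's inequality gives

$$\det\big(U^*e^hU\big)=\prod_{l=1}^k\langle u_l,e^hu_l\rangle\ge\prod_{l=1}^k e^{\langle u_l,hu_l\rangle}=e^{\mathbf{Tr}(hQ)}.$$

Hence $\log\big(d_k(S')/d_k(S)\big)\ge\mathbf{Tr}(hQ)$. Exchanging $S$ and $S'$, and replacing $h$ by $-h$, shows that the same logarithm is at most $\mathbf{Tr}(hQ')$. □

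The last statement gathers standard facts on the distance to a coordinate projector.

**Proposition 2.3.** *Let $R$ be a projector of rank $r$. Let $\mathrm{diag}(R)$ be its diagonal part and put $R^\circ=R-\mathrm{diag}(R)$. Let $J$ be a set of $r$ indices carrying the largest values of $R_{ii}$, and let $2\le q\le\infty$.*

1. *We have $\|R-\Pi_J\|_q\le2\|R^\circ\|_q$.*
2. *There is a diagonal operator $D$, with entries $\pm1$, such that $\|R-DRD\|_q\ge\|R^\circ\|_q$.*
3. *For any self-adjoint $A$ of finite rank and any nonempty finite set $F$ of indices,*
$$\|A\|_q\ge|F|^{1/q}\Big(\frac1{|F|}\sum_{i\in F}\|Ap_i\|^2\Big)^{1/2}.$$

*Proof.* By the Lidskii-Mirsky inequality [3, Chapters III and IV], the $\ell^q$ distance between the decreasing eigenvalue sequences of two nonnegative matrices is at most their distance in $\|\ \|_q$. This extends to trace class operators by truncation. It gives $\|\mathrm{diag}(R)-\Pi_J\|_q\le\|R^\circ\|_q$, and the first claim follows.

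The map $D\mapsto DRD$ is continuous from the compact set of sign sequences to the trace class. Its average over independent uniform signs is $\mathrm{diag}(R)$. The second claim follows by convexity.

The third claim is Hölder's inequality $\mathbf{Tr}(A^2\Pi_F)\le\|A\|_q^2\,|F|^{1-2/q}$. □

## 3. Statistical comparison of error and fluctuation in a separable Hilbert space

Consider the random vector

$$X=\sum_i\sqrt{\lambda_i}\,\xi_i\,p_i,\qquad\lambda_1\ge\lambda_2\ge\dots\ge0,$$

where the series converges almost surely. The basis $(p_i)$, the numbers $\lambda_i$ and the law of the *scores* $\xi_i$ are unknown. We use one of two assumptions.

**(I)** The scores are independent, with $\mathbb E(\xi_i)=0$, $\mathbb E(\xi_i^2)=1$ and $\mathbb E(\xi_i^4)\le\kappa$, and $\sum_i\lambda_i<\infty$. We take $\kappa\ge3$ without loss of generality.

**(E)** The law of the sequence $(\xi_i)$ is invariant under changes of signs and under transpositions.

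Under (I), the $\lambda_i$ are the eigenvalues of $G$. Assumption (E) covers Gaussian and elliptical laws, as well as independent identically distributed symmetric scores. It requires no moment. When $G$ exists, it has eigenvectors $p_i$ and eigenvalues proportional to $\lambda_i$.

Fix $r\ge1$ and let $\Pi=\Pi_{\{1,\dots,r\}}$. The case $\lambda_r=\lambda_{r+1}$ is allowed. Given independent copies $X_1,\dots,X_n$ of $X$, put

$$\widehat G=\frac1n\sum_{k=1}^n\langle\ ,X_k\rangle X_k.$$

Let $\widehat\Pi$ be the projector on its first $\min\{r,\mathbf{rank}(\widehat G)\}$ eigenvectors. Ties are broken by drawing a uniform orthonormal basis in each eigenspace with positive eigenvalue. With this convention, conjugating $\widehat G$ by an orthogonal operator conjugates the law of $\widehat\Pi$.

The operator $S=n\widehat G$ is of the form (2.1), with $N=n$ and $y_i=\sqrt{\lambda_i}\,z_i$. Here $z_i$ lists the $i$-th scores of the $n$ observations. Under (I) the $z_i$ are independent, and for every real symmetric matrix $A$,

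$$\mathbb E(z_i)=0,\qquad\mathbb E(z_iz_i^\top)=I,\qquad\mathrm{Var}\big(z_i^\top Az_i\big)\le(\kappa-1)\|A\|_{\mathtt{HS}}^2. \tag{3.1}$$

Indeed, this variance equals $\big(\mathbb E(\xi_i^4)-1\big)\sum_kA_{kk}^2+2\sum_{k\ne l}A_{kl}^2$. In particular, for nonnegative $A$,

$$\mathbb E\big[(z_i^\top Az_i)^2\big]\le\kappa\,\mathbf{Tr}(A)^2. \tag{3.2}$$

**Proposition 3.1.** *For every $n\ge1$ and every projector $R$ of rank $r$,*

$$\mathbb P\Big(\|R-\Pi\|_q\le C\,\|R-\widehat\Pi\|_q\Big)\ge\alpha$$

*in each of the following cases.*

*(a) Assumption (I) holds, $q=2$, $\alpha=1/(8\kappa^2)$ and $C=2\cdot10^5\kappa^4$.*

*(b) Assumption (I) holds, each score has a symmetric law, $2\le q\le\infty$, and $\alpha$ and $C$ are as in (a).*

*(c) Assumption (E) holds, $2\le q\le\infty$, $\alpha=1/3$ and $C=14$.*

*Proof.* Take $R^\circ$ and $J$ from Proposition 2.3. The projector $R$ can be wrong because it is far from $\Pi_J$, or because $J$ is the wrong set of coordinates. We treat these two possibilities in turn. We shall use the fact that a random variable $V\in[0,1]$ with $\mathbb E(V)\ge b$ satisfies $\mathbb P(V\ge b/2)\ge b/2$.

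*Step 1.* Put $\gamma=1/(6\sqrt\kappa)$ in cases (a) and (b), and $\gamma=1/4$ in case (c). We claim that

$$\mathbb P\Big(\|\widehat\Pi-R\|_q\ge\gamma\,\|R-\Pi_J\|_q\Big)\ge\alpha. \tag{3.3}$$

In cases (b) and (c), take $D$ from Proposition 2.3. Since $D\widehat\Pi D$ has the law of $\widehat\Pi$, the variables $\|\widehat\Pi-R\|_q$ and $\|\widehat\Pi-DRD\|_q$ have the same law. Their sum is at least $\|R^\circ\|_q\ge\|R-\Pi_J\|_q/2$. Each of them is therefore at least $\|R-\Pi_J\|_q/4$ with probability at least $1/2$.

In case (a) the sign rule replaces symmetry. Fix $i$ and condition on the other rows. Let $Y_{(i)}$ be obtained from $Y$ by setting row $i$ to zero, and write its singular value decomposition as

$$Y_{(i)}=\sum_k\sqrt{\mu_k}\,\langle\ ,v_k\rangle w_k,\qquad\mu_k>0.$$

The vectors $w_k$ are orthogonal to $p_i$, and

$$Sw_k=\mu_kw_k+\sqrt{\mu_k\lambda_i}\,\langle z_i,v_k\rangle\,p_i.$$

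Decompose $R^\circ p_i=\sum_ka_kw_k+u$, where $u$ is orthogonal to $p_i$ and to every $w_k$. Then $Y^*u=0$, so that $\langle\widehat\Pi p_i,u\rangle=0$. Moreover, $a_k\langle z_i,v_k\rangle<0$ implies $a_k\langle\widehat\Pi p_i,w_k\rangle\le0$. This follows from Proposition 2.1 when $\lambda_i>0$, and from $\widehat\Pi p_i=0$ when $\lambda_i=0$. Since $\langle Rp_i,w_k\rangle=a_k$ and $\langle Rp_i,u\rangle=\|u\|^2$, Bessel's inequality gives

$$\|(\widehat\Pi-R)p_i\|^2\ge V_i:=\|u\|^2+\sum_ka_k^2\,\mathbf 1\big\{a_k\langle z_i,v_k\rangle<0\big\}.$$

Conditionally, $Z=\pm\langle z_i,v_k\rangle$ is centered, with variance one and fourth moment at most $\kappa$, by (3.2). Hölder's inequality yields $\mathbb E|Z|\ge\kappa^{-1/2}$. The Cauchy-Schwarz inequality then gives

$$\mathbb P(Z<0)\ge\big(\mathbb E Z_-\big)^2=\tfrac14\big(\mathbb E|Z|\big)^2\ge\frac1{4\kappa}.$$

Thus $0\le V_i\le\|R^\circ p_i\|^2$ and $\mathbb E(V_i)\ge\|R^\circ p_i\|^2/(4\kappa)$. Summing over $i$, we find that with probability at least $1/(8\kappa)$,

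$$\|\widehat\Pi-R\|_{\mathtt{HS}}^2\ge\frac{\|R^\circ\|_{\mathtt{HS}}^2}{8\kappa}\ge\frac{\|R-\Pi_J\|_{\mathtt{HS}}^2}{32\kappa}.$$

This proves (3.3).

*Step 2.* We now compare two coordinates $i<j$. For a projector $Q$, put

$$d_{ij}(Q)=Q_{ii}+1-Q_{jj}=\|Qp_i\|^2+\|(I-Q)p_j\|^2.$$

This is small when $Q$ keeps $p_j$ and discards $p_i$. We claim that under (I),

$$\mathbb P\big(d_{ij}(\widehat\Pi)>\varepsilon\big)\ge\frac1{4\kappa^2},\qquad\text{where }\varepsilon=\frac1{6400^2\,\kappa^5}, \tag{3.4}$$

and that under (E),

$$\mathbb E(\widehat\Pi_{ii})\ge\mathbb E(\widehat\Pi_{jj}). \tag{3.5}$$

Both claims are clear when $\lambda_j=0$, since then $\widehat\Pi p_j=0$. Assume that $\lambda_j>0$. For $s\ge0$, multiply row $i$ by $e^{-s/2}$ and row $j$ by $e^{s/2}$. The resulting operator has the same rank as $S$. Let $\widehat\Pi^{(s)}$ be its empirical projector, with $\widehat\Pi^{(0)}=\widehat\Pi$. Proposition 2.2 shows that

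$$d_{ij}(\widehat\Pi)\ge d_{ij}\big(\widehat\Pi^{(s)}\big). \tag{3.6}$$

Under (I), choose $s=\frac12\log(\lambda_i/\lambda_j)$. After all rows are divided by $(\lambda_i\lambda_j)^{1/4}$, the two modified rows are $z_i$ and $z_j$. Then (3.4) follows from (3.6) and Proposition A.1, applied conditionally on the other rows.

Under (E), choose $s=\log(\lambda_i/\lambda_j)$, which exchanges $\lambda_i$ and $\lambda_j$. By exchangeability, $d_{ij}(\widehat\Pi^{(s)})$ has the law of $2-d_{ij}(\widehat\Pi)$. Taking expectations in (3.6) gives $\mathbb E\,d_{ij}(\widehat\Pi)\ge1$, which is (3.5).

*Step 3.* Put $\beta=\sqrt\varepsilon/(4\kappa)$ in cases (a) and (b), and $\beta=1/2$ in case (c). We claim that

$$\mathbb P\Big(\|\widehat\Pi-\Pi_J\|_q\ge\beta\,\|\Pi_J-\Pi\|_q\Big)\ge\alpha. \tag{3.7}$$

We may assume that $\Pi_J\ne\Pi$. Write

$$\{1,\dots,r\}\setminus J=\{i_1,\dots,i_\ell\},\qquad J\setminus\{1,\dots,r\}=\{j_1,\dots,j_\ell\}.$$

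Then $i_k<j_k$ for every $k$, and $\|\Pi_J-\Pi\|_q=(2\ell)^{1/q}$. The third part of Proposition 2.3, applied to the union of these two sets, gives

$$\|\widehat\Pi-\Pi_J\|_q\ge\sqrt U\,\|\Pi_J-\Pi\|_q,\qquad U=\frac1{2\ell}\sum_{k=1}^\ell d_{i_kj_k}(\widehat\Pi)\in[0,1].$$

Under (I), the proportion of indices $k$ such that $d_{i_kj_k}(\widehat\Pi)>\varepsilon$ has mean at least $1/(4\kappa^2)$. It is therefore at least $1/(8\kappa^2)$ with probability at least $1/(8\kappa^2)$. On this event, $U\ge\varepsilon/(16\kappa^2)=\beta^2$.

Under (E), we have $\frac12\le\mathbb E(U)\le\frac14+\frac34\mathbb P(U\ge\frac14)$, so that $\mathbb P(U\ge\beta^2)\ge1/3$. This proves (3.7).

*Step 4.* Let $C_0=(1+\beta+\gamma)/(\beta\gamma)$, $a=\|R-\Pi_J\|_q$ and $b=\|R-\Pi\|_q$. If $\gamma a\ge b/C_0$, the event in (3.3) implies $\|\widehat\Pi-R\|_q\ge b/C_0$. Otherwise $a<\beta b/(1+\beta+\gamma)$, and the event in (3.7) implies

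$$\|\widehat\Pi-R\|_q\ge\beta(b-a)-a\ge b/C_0.$$

In case (c), $C_0=14$. In cases (a) and (b), $1/(\beta\gamma)=153600\,\kappa^4$ and $1+\beta+\gamma\le1.1$, so that $C_0\le C$. □

*Remark* 3.1. In cases (a) and (b), the proof never uses the value of the rank of $\widehat\Pi$, provided that $\widehat\Pi^{(s)}$ is given the same rank. The proposition thus remains true for a leading projector whose rank is any measurable function of the empirical eigenvalues, such as the position of the largest gap.

For the comparison of independent samples, we assume that

$$\mathbf{rank}(\widehat G)\ge r\quad\text{almost surely}. \tag{3.8}$$

Under (I), this holds as soon as $n\ge r$, $\lambda_r>0$ and the scores have no atoms. Recall that $\widehat\Pi'$ is an independent copy of $\widehat\Pi$.

**Corollary 3.1.** *Assume (3.8). In each case of Proposition 3.1, for every $t\ge0$,*

$$\alpha\,\mathbb P\big(\|\widehat\Pi-\Pi\|_q>Ct\big)\le\mathbb P\big(\|\widehat\Pi-\widehat\Pi'\|_q>t\big)\le2\,\mathbb P\big(\|\widehat\Pi-\Pi\|_q>t/2\big).$$

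*Proof.* For the first inequality, condition on $\widehat\Pi'$ and apply Proposition 3.1 with $R=\widehat\Pi'$. The second is the triangle inequality. □

Consider any sequence of such models, with $\kappa$ bounded in cases (a) and (b). The spectrum, the dimension, $r$ and $n$ may all vary, subject to (3.8). Along this sequence, PCA is consistent if and only if it is reproducible, and the two rates of convergence in probability are the same.

Under (E), the optimal constants in mean square can be identified.

**Proposition 3.2.** *Assume (E) and (3.8). Then $\Pi$ minimises $\mathbb E\|\widehat\Pi-R\|_{\mathtt{HS}}^2$ among projectors $R$ of rank $r$, and*

$$\mathbb E\|\widehat\Pi-\Pi\|_{\mathtt{HS}}^2\le\mathbb E\|\widehat\Pi-\widehat\Pi'\|_{\mathtt{HS}}^2\le2\,\mathbb E\|\widehat\Pi-\Pi\|_{\mathtt{HS}}^2. \tag{3.9}$$

*Neither constant can be improved.*

*Proof.* By sign symmetry, $\mathbb E(\widehat\Pi)$ is diagonal. By (3.5), its entries $m_i$ are nonincreasing. We have

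$$\mathbb E\|\widehat\Pi-R\|_{\mathtt{HS}}^2=2r-2\sum_im_iR_{ii},$$

where $0\le R_{ii}\le1$ and $\sum_iR_{ii}=r$. This is smallest for $R=\Pi$. Taking $R=\widehat\Pi'$ gives the first inequality. The second holds because the middle term of (3.9) is twice the variance of $\widehat\Pi$.

For a Gaussian vector in the plane and $r=1$, the first two terms of (3.9) are $2m_2$ and $4m_1m_2$. Their ratio $2m_1$ tends to $1$ when $\lambda_2/\lambda_1\to1$, and to $2$ when $\lambda_2/\lambda_1\to0$. □

*Remark* 3.2. Under (E), we only used the invariance of the rows under sign changes and transpositions. In finite dimension and for elliptical data, the results therefore also apply to any affine equivariant robust scatter estimator. Indeed, in the basis $(p_i)$ such an estimator reads $\Lambda^{1/2}W\Lambda^{1/2}$, where $\Lambda=\mathrm{diag}(\lambda_i)$ and the law of $W$ is invariant under orthogonal conjugation. One takes for $z_i$ the rows of $W^{1/2}O$, with $O$ an independent uniform orthogonal matrix.

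*Remark* 3.3. Assume (E), (3.8), and that there is almost surely no tie at rank $r$. From $n+1$ observations, form the leave-one-out projectors $\widehat\Pi_{(k)}$ and their average $\overline\Pi$. Efron and Stein [6] bound the variance of $\widehat\Pi$ by $\mathbb E\sum_k\|\widehat\Pi_{(k)}-\overline\Pi\|_{\mathtt{HS}}^2$. By (3.9), twice this quantity bounds the whole mean square error, bias included.

We turn to confidence sets. Let $\widehat\Pi_0,\dots,\widehat\Pi_m$ be computed from $m+1$ independent blocks of $n$ observations, with $m\ge1$. The first part of the next statement follows the idea of the convex hull method of Kuchibhotla, Balakrishnan and Wasserman [15], with Proposition 3.1 in place of a bound on the median bias. The second part selects a centre in the manner of Nemirovsky and Yudin [18] (see also Hsu, Sabato [11], Minsker [16]).

**Proposition 3.3** (Confidence balls)**.** *Consider any of the cases of Proposition 3.1.*

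1. *If $\widetilde\Pi$ is a random projector of rank $r$, independent of $(\widehat\Pi_1,\dots,\widehat\Pi_m)$, then with probability at least $1-(1-\alpha)^m$,*
$$\|\widetilde\Pi-\Pi\|_q\le C\max_{1\le l\le m}\|\widetilde\Pi-\widehat\Pi_l\|_q.$$
2. *Assume (3.8) and let $s=\lceil\alpha m/2\rceil$. Let $\rho_k$ be the $s$-th largest of the distances $\|\widehat\Pi_k-\widehat\Pi_l\|_q$, $l\ne k$. Let $\widehat k$ minimise $\rho_k$. Then*
$$\mathbb P\Big(\|\widehat\Pi_{\widehat k}-\Pi\|_q\le C\rho_{\widehat k}\Big)\ge1-(m+1)e^{-\alpha m/8}.$$
*Moreover, if $e_n$ is the quantile of order $1-\alpha/8$ of the error $\|\widehat\Pi-\Pi\|_q$ on one block, then*
$$\mathbb P\big(\rho_{\widehat k}\le2e_n\big)\ge1-e^{-\alpha m/12}.$$

*Proof.* The first part follows from Proposition 3.1 by conditioning on $\widetilde\Pi$.

For the second part, condition on $\widehat\Pi_k$. The number of indices $l\ne k$ such that $\|\widehat\Pi_k-\Pi\|_q\le C\|\widehat\Pi_k-\widehat\Pi_l\|_q$ is binomial, with $m$ trials and success probability at least $\alpha$. By Chernoff's bound, it is less than $s$ with probability at most $e^{-\alpha m/8}$. A union bound over $k$ gives the coverage.

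Call a block bad if its error exceeds $e_n$. The number of bad blocks is binomial, with mean at most $(m+1)\alpha/8\le\alpha m/4$. It is less than $\alpha m/2$, and hence at most $s-1$, with probability at least $1-e^{-\alpha m/12}$. In that case some block $k$ is not bad, and at most $s-1$ of its distances to the others exceed $2e_n$. Thus $\rho_{\widehat k}\le\rho_k\le2e_n$. □

The first part validates any independent candidate, for instance the projector built from the robust Gram estimator of [9], [10]. In the second part, both failure probabilities are exponentially small in $m$, although the data may be heavy tailed. The procedure needs a bound on $\kappa$ under (I), and no information on the law under (E). The radius is compared with the error on $n$ observations, not on all $(m+1)n$.

We now show that PCA can be reproducibly wrong outside these models.

**Proposition 3.4.** *Let $r=1$. In each of the following two classes, there are laws indexed by $n$, with $\lambda_1>\lambda_2$, such that in probability*

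$$\|\widehat\Pi-\widehat\Pi'\|_\infty\longrightarrow0\qquad\text{and}\qquad\|\widehat\Pi-\Pi\|_\infty\longrightarrow1.$$

1. *Laws in the plane with independent symmetric scores of variance one, such that $\mathbb E|\xi_i|^p\le2$ for a given $p\in\,]2,4[$.*
2. *Laws with scores invariant under sign changes, such that $\mathbb E\langle u,X\rangle^4\le6\big(\mathbb E\langle u,X\rangle^2\big)^2$ for all $u$, and such that $\mathbf{Tr}(G)/\|G\|_\infty=o(n)$.*

*Proof.* In both cases it suffices to show that $\|\widehat\Pi-\Pi_{\{2\}}\|_\infty\to0$ in probability.

For the first class, let $\delta=1/(n\log n)$. Let $\langle X,p_1\rangle$ be symmetric, with absolute value $\delta^{-1/p}$ with probability $\delta$, and $1$ otherwise. Then $\lambda_1=1-\delta+\delta^{1-2/p}\ge1$ and $\mathbb E|\xi_1|^p\le2$. Let $\xi_2$ be an independent uniform sign, and let $\lambda_2=1+\frac12\delta^{1-2/p}$. For large $n$ we have $\lambda_2<\lambda_1$.

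With probability tending to one, the large value does not occur in the sample. Then $\widehat G_{11}=1$, $\widehat G_{22}=\lambda_2$ and $\widehat G_{12}=O_{\mathbb P}(n^{-1/2})$. Since $p<4$, we have $\sqrt n\,(\lambda_2-1)\to\infty$, and the claim follows.

For the second class, let $s=n^{3/4}$, $d=n^3$ and $\mathcal H=\mathbb R^{d+2}$. Let $\epsilon,\epsilon_1,\dots,\epsilon_d$ be independent uniform signs, and put $\eta=d^{-1/2}\sum_{l=1}^d\epsilon_lp_{l+2}$. According to an independent fair coin, let

$$X=\epsilon\sqrt{1+s/n}\;p_1\qquad\text{or}\qquad X=\epsilon\,p_2+\sqrt s\,\eta.$$

The operator $G$ is diagonal, with entries $(1+s/n)/2$, $1/2$ and $s/(2d)$, the last one repeated $d$ times. Its effective rank is equivalent to $s$. Given the coin, $\langle u,X\rangle$ is a Rademacher sum, whose kurtosis is at most $3$ and whose variance is at most $2\,\mathbb E\langle u,X\rangle^2$. This gives the constant $6$.

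Let $n_1$ and $n_2$ count the observations of the two types. Both equal $n/2+O_{\mathbb P}(\sqrt n)$. The vector $p_1$ is an eigenvector of $S$, with eigenvalue

$$(1+s/n)\,n_1=n/2+s/2+O_{\mathbb P}(\sqrt n).$$

On $p_1^\perp$, the nonzero eigenvalues of $S$ are those of $ww^\top+s\Theta$. Here $w\in\{\pm1\}^{n_2}$, and $\Theta$ is the matrix of inner products of the observed vectors $\eta$. As $\mathbb E\|\Theta-I\|_{\mathtt{HS}}^2\le n^2/d\to0$, the largest of these eigenvalues is $n_2+s\big(1+o_{\mathbb P}(1)\big)$.

With probability tending to one, it is therefore the largest eigenvalue of $S$. A corresponding unit eigenvector $u$ is then orthogonal to $p_1$, and

$$\sqrt{n_2}\le\langle u,Su\rangle^{1/2}\le\sqrt{n_2}\,|\langle u,p_2\rangle|+\sqrt{s\|\Theta\|_\infty}.$$

Hence $|\langle u,p_2\rangle|\to1$ in probability. □

We end with the case where the observations are shifted by an unknown vector. For $n\ge2$, centering at the sample mean amounts to projecting every row on the hyperplane orthogonal to $(1,\dots,1)$. The new rows, viewed in $\mathbb R^{n-1}$, keep their independence, symmetry and exchangeability properties, and under (I) they still satisfy (3.1). Nothing else was used. Thus Propositions 3.1 to 3.3 and Corollary 3.1 hold for the usual sample covariance operator, with (3.8) imposed on that operator.

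One may instead use the differences $(X_{2k-1}-X_{2k})/\sqrt2$, as in [10]. Under (I), their scores are independent and symmetric, with kurtosis at most $(\kappa+3)/2\le\kappa$. For PCA of these differences, the operator norm results hold even when the original scores are skewed.

## Appendix A: Pairs of rows with the same variance

We keep the notation (2.1) and distinguish two rows, numbered $1$ and $2$. The other rows are fixed and arbitrary. Put

$$K=\sum_{i\ge3}y_iy_i^\top,\qquad\Gamma(\zeta)=(\zeta-K)^{-1},\qquad\zeta\in\mathbb C\setminus[0,\infty[.$$

Let $B$ be the $2\times N$ matrix with rows $y_1$ and $y_2$. Let $\nu_1$ and $\nu_2$ be the spectral measures of $S$ at $p_1$ and $p_2$. Let $T(\zeta)$ be the $2\times2$ matrix obtained by compressing $\zeta(\zeta-S)^{-1}$ to these two vectors, so that

$$T_{aa}(\zeta)=\int\frac{\zeta}{\zeta-x}\,d\nu_a(x),\qquad a=1,2.$$

Comparing a quadratic form in a resolvent with its trace is a standard device of random matrix theory (e.g. Bai, Silverstein [1]). Here we cannot assume that the comparison is accurate at the scale of a spectral threshold. We use it only down to the scale where it starts to fail. At that scale, the random off-diagonal term forces the two coordinates to mix.

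**Lemma A.1.** *We have $T^{-1}=I-B\Gamma B^\top$. There is a finitely supported probability measure $\nu$ on $[0,\infty[$, depending only on $K$, such that*

$$t(\zeta):=\frac1{1-\mathbf{Tr}\,\Gamma(\zeta)}=\int\frac\zeta{\zeta-x}\,d\nu(x).$$

*Put $\Delta=B\Gamma B^\top-\mathbf{Tr}(\Gamma)I$. At $\zeta=\tau e^{\mathrm i\psi}$, with $\tau>0$ and $0<\psi\le\pi$,*

$$\|T-tI\|_{\mathtt{HS}}\le\frac{\pi^2}{\psi^2}\,\|\Delta\|_{\mathtt{HS}}. \tag{A.1}$$

*Proof.* We have $\zeta(\zeta-YY^*)^{-1}=I+Y(\zeta-Y^*Y)^{-1}Y^*$ and $Y^*Y=K+B^\top B$. Therefore

$$T=I+B(\Gamma^{-1}-B^\top B)^{-1}B^\top,$$

and multiplying by $I-B\Gamma B^\top$ gives the identity matrix.

Apply this formula with $y_2=0$, and with $y_1$ the sum of the vectors of an orthonormal eigenbasis of $K$. Then $y_1^\top\Gamma y_1=\mathbf{Tr}(\Gamma)$, so that $T_{11}=t$. The corresponding measure $\nu_1$ is the required $\nu$.

Finally, $|\tau e^{\mathrm i\psi}-x|\ge\tau\psi/\pi$ for every $x\ge0$. Hence $\|T\|_\infty$ and $|t|$ are at most $\pi/\psi$, and (A.1) follows from $T-tI=t\,T\Delta$. □

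Below, arguments of complex numbers are taken in $]0,\pi]$.

**Lemma A.2.** *Assume that $K$ is singular or that $\mathbf{Tr}(K^{-1})>1$. For every $\omega>0$, there is $\zeta=\tau e^{\mathrm i\phi}$, with $\tau>0$ and $0<\phi\le\pi/2$, such that*

$$\|\Gamma(\zeta)\|_{\mathtt{HS}}=\omega\phi\qquad\text{and}\qquad\int\arg(\zeta-x)\,d\nu(x)=\frac\pi2.$$

*Moreover, $\|\Gamma(\tau e^{\mathrm i\psi})\|_{\mathtt{HS}}\le\omega\phi$ for $\phi\le\psi\le\pi$.*

*Proof.* Let $\mu_k\ge0$ be the eigenvalues of $K$, and put

$$f(\tau,\psi)=\|\Gamma(\tau e^{\mathrm i\psi})\|_{\mathtt{HS}}=\Big(\sum_{k=1}^N\frac1{\tau^2+\mu_k^2-2\tau\mu_k\cos\psi}\Big)^{1/2}.$$

This function is continuous, positive and nonincreasing in $\psi$. Hence $f(\tau,\psi)/\psi$ is strictly decreasing in $\psi$, and tends to infinity as $\psi\to0$.

The function $f(\tau,\pi)$ decreases to zero as $\tau\to\infty$. The set $\mathcal T=\{\tau>0:f(\tau,\pi)\le\omega\pi\}$ is therefore a half-line, with left endpoint $\tau_0\ge0$. For $\tau\in\mathcal T$, the equation $f(\tau,\phi)=\omega\phi$ has a unique solution $\phi(\tau)\in\,]0,\pi]$. By strict monotonicity it depends continuously on $\tau$, and so does

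$$A(\tau)=\int\arg\big(\tau e^{\mathrm i\phi(\tau)}-x\big)\,d\nu(x).$$

As $\tau\to\infty$, $f(\tau,\psi)\to0$ for each fixed $\psi$. Thus $\phi(\tau)\to0$ and $A(\tau)\to0$.

If $\tau_0>0$, then $\phi(\tau_0)=\pi$ and $A(\tau_0)=\pi$. If $\tau_0=0$, the integrand tends to $\pi$ as $\tau\to0$, for every $x>0$. Our assumption on $K$ gives

$$\nu(\{0\})=\lim_{s\downarrow0}t(-s)=\lim_{s\downarrow0}\frac1{1+\mathbf{Tr}\big((s+K)^{-1}\big)}<\frac12,$$

so that $\liminf_{\tau\to0}A(\tau)>\pi/2$.

In both cases $A$ takes the value $\pi/2$. At such a point $\phi\le\pi/2$, because $\arg(\zeta-x)\ge\arg\zeta$ for $x\ge0$. The last claim is the monotonicity of $f$. □

**Proposition A.1.** *Let $y_1=z_1$ and $y_2=z_2$ be independent random vectors satisfying (3.1), and let $\varepsilon=6400^{-2}\kappa^{-5}$. With probability at least $1/(4\kappa^2)$, every leading projector $Q$ of $S$ satisfies*

$$\|Qp_1\|^2+\|(I-Q)p_2\|^2>\varepsilon.$$

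*Proof.* Assume first that $K$ is invertible and $\mathbf{Tr}(K^{-1})\le1$. Letting $\zeta\to0$ along the negative axis in Lemma A.1, we obtain

$$\nu_2(\{0\})=\big[(I+BK^{-1}B^\top)^{-1}\big]_{22}\ge\frac1{1+z_2^\top K^{-1}z_2}.$$

By Markov's inequality, this is at least $1/3$ with probability at least $1/2$. Leading projectors vanish on $\mathbf{ker}(S)$, so $\|(I-Q)p_2\|^2\ge\nu_2(\{0\})$, and the claim follows.

In the remaining case, put $\omega=\kappa^{-5/2}/800=8\sqrt\varepsilon$ and take $\zeta=\tau e^{\mathrm i\phi}$ from Lemma A.2. This point does not depend on $z_1$ or $z_2$. The function $\theta(x)=\arg(\zeta-x)$ is increasing, with values in $]0,\pi[$. Define

$$\bar\theta_a=\int\theta\,d\nu_a,\qquad W=\Big|\bar\theta_1-\frac\pi2\Big|+\Big|\bar\theta_2-\frac\pi2\Big|,$$

and consider the event

$$\Omega=\Big\{W\le\frac1{12}\Big\}\cap\Big\{\big|z_1^\top\Gamma(\zeta)z_2\big|\ge\frac{\omega\phi}2\Big\}.$$

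*Probability of $\Omega$.* The derivative of $\arg(\tau e^{\mathrm i\psi}-x)$ with respect to $\psi$ is the real part of $\tau e^{\mathrm i\psi}/(\tau e^{\mathrm i\psi}-x)$. Consequently

$$\bar\theta_a=\pi-\int_\phi^\pi\Re\,T_{aa}(\tau e^{\mathrm i\psi})\,d\psi,\qquad\frac\pi2=\int\theta\,d\nu=\pi-\int_\phi^\pi\Re\,t(\tau e^{\mathrm i\psi})\,d\psi.$$

Applying (3.1) to the real and imaginary parts of $\Gamma$ gives $\mathbb E|\Delta_{aa}|^2\le(\kappa-1)\|\Gamma\|_{\mathtt{HS}}^2$. Independence gives $\mathbb E|\Delta_{12}|^2=\|\Gamma\|_{\mathtt{HS}}^2$. Hence $\mathbb E\|\Delta\|_{\mathtt{HS}}^2\le2\kappa\|\Gamma\|_{\mathtt{HS}}^2$. By (A.1) and Lemma A.2,

$$\mathbb E(W)\le\sqrt2\int_\phi^\pi\frac{\pi^2}{\psi^2}\sqrt{2\kappa}\;\omega\phi\,d\psi\le2\pi^2\sqrt\kappa\,\omega\le\frac1{40\kappa^2}.$$

It follows that $\mathbb P(W>1/12)\le0.3\,\kappa^{-2}$.

Next let $Z=|z_1^\top\Gamma(\zeta)z_2|^2$, whose mean is $\omega^2\phi^2$. Applying (3.2) first to $z_1$ and then to $z_2$ gives

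$$\mathbb E(Z^2)\le\kappa\,\mathbb E\|\Gamma(\zeta)z_2\|^4\le\kappa^2\,\mathbb E(Z)^2.$$

By the Paley-Zygmund inequality, $\mathbb P\big(Z\ge\mathbb E(Z)/4\big)\ge9/(16\kappa^2)$. Therefore

$$\mathbb P(\Omega)\ge\Big(\frac9{16}-0.3\Big)\frac1{\kappa^2}\ge\frac1{4\kappa^2}.$$

*No separation on $\Omega$.* Suppose that $\Omega$ holds and that some leading projector $Q$ satisfies

$$\|Qp_1\|^2+\|(I-Q)p_2\|^2\le\varepsilon.$$

With $\sigma$ as in (2.2), this implies $\nu_1\big(]\sigma,\infty[\big)+\nu_2\big([0,\sigma[\big)\le\varepsilon$. Since $\theta$ is increasing,

$$\begin{aligned}
\int|\theta-\theta(\sigma)|\,d\nu_1&\le\theta(\sigma)-\bar\theta_1+2\pi\,\nu_1\big(]\sigma,\infty[\big),\\
\int|\theta-\theta(\sigma)|\,d\nu_2&\le\bar\theta_2-\theta(\sigma)+2\pi\,\nu_2\big([0,\sigma[\big).
\end{aligned}$$

Adding these inequalities shows that each integral is at most $W+2\pi\varepsilon$. The same bound then holds for $|\theta(\sigma)-\bar\theta_a|$. By the triangle inequality,

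$$\int\Big|\theta-\frac\pi2\Big|\,d\nu_a\le3W+4\pi\varepsilon\le0.3,\qquad a=1,2. \tag{A.2}$$

Consider now the function

$$g(x)=\frac{\Im\zeta}{\zeta-x}=\sin\theta(x)\,e^{-\mathrm i\theta(x)},$$

and the symmetric matrix $M=(\Im\zeta/\zeta)\,T(\zeta)$, which is the compression of $g(S)$. The map $\theta\mapsto\sin\theta\,e^{-\mathrm i\theta}$ is $1$-Lipschitz and has modulus one at $\pi/2$. So (A.2) gives $|M_{11}|\ge0.7$ and $|M_{22}|\ge0.7$.

On the other hand, $Q$ commutes with $g(S)$, whence $g(S)=Qg(S)+g(S)(I-Q)$. As $\|g(S)\|_\infty\le1$,

$$|M_{12}|\le\|Qp_1\|+\|(I-Q)p_2\|\le\sqrt{2\varepsilon}.$$

Thus $|\det M|\ge0.49-2\varepsilon\ge0.48$. By Lemma A.1,

$$\big|z_1^\top\Gamma(\zeta)z_2\big|=\big|(T^{-1})_{12}\big|=\sin\phi\,\frac{|M_{12}|}{|\det M|}\le3\sqrt\varepsilon\,\phi=\frac{3\omega\phi}8.$$

This contradicts the definition of $\Omega$. □
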